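\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Es}{E_\star}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Online gradient flow on a rotating full-RSB spherical spin glass is nearly globally optimal whenever it settles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees that time variation leads a local tracking method to a global minimum require a geometric condition at each spurious minimum. We study a high-dimensional problem in which no such condition is imposed. The objective is a spherical spin glass with covariance $\xi$, rotating uniformly with a random generator, and the algorithm is the online projected gradient flow with inertia $\alpha$, started independently of the objective. We derive the limiting equations as the dimension tends to infinity. Our main result is conditional: we assume that the solution of these equations settles, meaning that its correlation and response statistics have limits as time tends to infinity. Nothing is assumed about the values of the limits. If $(\xi'')^{-1/2}$ is concave, which is the case of full replica symmetry breaking (full RSB), we prove that the optimality gap of a settling solution vanishes as $\alpha\to0$, and that its response converges to the Parisi order parameter. Under a strict form of concavity the gap is $O(\alpha^2)$, with an explicit constant. Without assuming settling, we show that the order $\alpha^2$ cannot be improved and that concavity is necessary. Proving that the solution settles remains open.
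\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the time-varying optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^N}\ f(x,t)=H(e^{-tA}x)\qquad\text{s.t.}\quad \norm{x}^2=N,
\end{equation}
where $H$ is a random polynomial and $A$ is an antisymmetric matrix. The landscape turns rigidly, so each local minimum of $H$ generates a local minimum trajectory that keeps its value forever. The problem is solved online by the projected gradient flow with inertia $\alpha>0$,
\begin{equation}\label{eq:pode}\tag{P-ODE}
\dot x(t)=-\frac1\alpha\,\mathcal{P}(x(t))\nabla_x f(x(t),t),\qquad \mathcal{P}(x)=I-\frac{xx^\top}{\norm{x}^2}.
\end{equation}

Ding, Lavaei and Arcak \cite{DLA} asked whether the variation of a problem in time can lead such a method to the global minimum. Their examples translate a fixed landscape, and rotation is the corresponding motion on a sphere. In their theory, jumping requires a large inertia and a dominant trajectory near the current one, while tracking requires a small inertia. They leave open which classes of problems have all their spurious minima shallow compared with the global one. This suggests the following question: \textbf{is there a natural class of complex landscapes on which a generic motion, chosen with no knowledge of the objective, leaves the tracking method no spurious long-time limit?}

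\subsection{Motivating example}

\begin{example}\label{ex:24}
Let $H$ be the sum of a random quadratic form and a random quartic form, with $\mathbb{E}H(x)H(y)=N\xi(\langle x,y\rangle/N)$ and
\[
\xi(q)=\tfrac12q^2+\tfrac1{48}q^4 .
\]
The expected number of local minima on the sphere is exponential in $N$ \cite{AB}, and the minimum value is about $-1.0402N$. One cannot hope to verify a domination condition for each minimum. Moreover, a small inertia appears to be useless for escaping, since it makes \eqref{eq:pode} a weak perturbation of the static gradient flow. Nevertheless, Theorem \ref{thm:track} shows that for $\alpha=0.05$ the large-$N$ dynamics, if it settles, attains more than $99.6\%$ of the optimal value.
\end{example}

\subsection{Our contributions}

We let $N\to\infty$ first and then $t\to\infty$. The entries of $A$ are Gaussian, and the initial point is independent of $(H,A)$. We say that the flow \emph{settles} if its correlation and response statistics converge as $t\to\infty$ (Definition \ref{def:settle}). The definition does not exclude getting stuck near the initial point. We prove the following.

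\begin{enumerate}
\item \emph{Jumping.} For every $\alpha\in(0,1)$, with the normalization $\xi''(0)=1$, a settling flow loses all correlation with every point that it has visited, measured in the frame of the landscape (Theorem \ref{thm:jump}).
\item \emph{Tracking.} If $(\xi'')^{-1/2}$ is concave, the optimality gap of a settling flow tends to zero with $\alpha$. Under a strict form of concavity it is $O(\alpha^2)$. The response of the flow converges to the Parisi order parameter (Theorem \ref{thm:track}).
\item \emph{Sharpness.} Whether or not the flow settles, its gap is at least a constant times $\alpha^2$. If $(\xi'')^{-1/2}$ is not concave, the gap is bounded away from zero uniformly in $\alpha$ and $t$ (Theorem \ref{thm:sharp}).
\end{enumerate}

Thus, among settling flows, concavity of $(\xi'')^{-1/2}$ characterizes the landscapes on which rotation yields global optimality. On these landscapes, jumping and tracking occur for one and the same small inertia.

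The result falls short of an unconditional convergence theorem, because we do not prove settling for any $\xi$. In form it resembles the theorem of Chizat and Bach \cite{CB} on wide neural networks, which identifies the limit of a flow provided that a limit exists.

\subsection{Related work}

\textbf{Time-varying nonconvex optimization}: The flow \eqref{eq:pode} and the notion of a spurious trajectory come from \cite{Fattahi}. That paper and \cite{DLA} give sufficient conditions for escaping in terms of the gradient near each minimum. Our argument never examines an individual minimum.

\vspace{2mm}
\noindent\textbf{Optimization of spin glasses}: Subag \cite{Subag} showed that a Hessian-based algorithm reaches the value $-N\int_0^1\sqrt{\xi''}$, which is globally optimal when $(\xi'')^{-1/2}$ is concave. Message passing reaches the same value \cite{AMS}, and Lipschitz algorithms cannot do better \cite{HS1,HS2}. These algorithms are built around the structure of the model. For local dynamics, Sellke \cite{Sellke} determined the limiting energy of low-temperature Langevin dynamics on homogeneous models. His upper and lower bounds do not match for mixed models.

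\vspace{2mm}
\noindent\textbf{Glassy dynamics}: Cugliandolo and Kurchan \cite{CK93,CK94} predicted that, under full RSB, relaxation reaches the equilibrium energy and its response reproduces the Parisi order parameter; see also \cite{FMPP}. They assume loss of memory and use an ansatz for the long-time solution. Later numerical work suggests that the static gradient flow of mixed models keeps a memory of its past \cite{FFR,FZ}.

The idea that a nonconservative force destroys this memory is due to \cite{CS,CKLP}. The closest work to ours is that of Berthier, Barrat and Kurchan \cite{BBK}, who studied the stationary equations of weakly driven spin glasses by physical and numerical methods. The picture established here is due to these physicists. What we add is a proof that uses only the existence of limits, with no assumption of stationarity, loss of memory, ultrametricity or a fluctuation--dissipation relation, together with the sharp rate. The limiting equations were first proved for Langevin dynamics in \cite{BDG}. We derive the version needed here by the conditioning method of \cite{Bolthausen,AMS}.

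\subsection{Paper organization}

Section \ref{sec:prelim} describes the model. Section \ref{sec:change} passes to the rotating frame and defines settling. Section \ref{sec:main} contains the results on jumping, tracking and escaping. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. The mean-field limit and the sharpness theorem are proved in the appendices.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $(x,y)=\langle x,y\rangle/N$ for the normalized inner product, $\mathcal{S}$ for the sphere $\norm{x}^2=N$, and $a_+=\max(a,0)$. The order $\preceq$ is the positive semidefinite order on matrices and kernels. An event holds with high probability if its probability tends to one as $N\to\infty$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{The landscape and its motion}

Let $G=(G^{(p)})_{2\le p\le P}$ be tensors with independent standard Gaussian entries, and set
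\[
H(x)=\sum_{p=2}^P c_pN^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_{p=2}^Pc_p^2q^p .
\]
Then $\mathbb{E}H(x)H(y)=N\xi((x,y))$. The following assumption is in force throughout.

\begin{assumption}\label{ass:model}
The polynomial $\xi$ is not quadratic, $\xi''(0)=1$, and $0<\alpha<1$. The matrix $A$ is antisymmetric and independent of $H$, with independent $\mathcal{N}(0,1/N)$ entries above the diagonal. The initial point $x(0)\in\mathcal{S}$ is independent of $(H,A)$.
\end{assumption}

The condition $\xi''(0)>0$ is necessary for $(\xi'')^{-1/2}$ to be concave, and the value $1$ only fixes the unit of $\alpha$. Define
\begin{equation}\label{eq:lambda}
\lambda(q)=\frac{\xi''(q)\,\xi''''(q)}{\xi'''(q)^2},\qquad \lambda_\star=\inf_{0<q\le1}\lambda(q).
\end{equation}
Differentiating twice shows that $(\xi'')^{-1/2}$ is concave on $[0,1]$ if and only if $\lambda_\star\ge3/2$. By the strict form of concavity we mean $\lambda_\star>3/2$.

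\subsection{Known results}

We use three results from the literature.

\begin{itemize}
\item[(F1)] \emph{Optimal value} \cite{ChenSen,JT}. In probability,
\[
-\frac1N\min_{\mathcal{S}}H\ \longrightarrow\ \Es=\min_\Gamma\frac12\int_0^1\Big(\xi''\Gamma+\frac1\Gamma\Big)dq,
\]
where $\Gamma$ ranges over positive, nonincreasing, concave functions. The minimizer is the Parisi order parameter. Hence $\Es=\int_0^1\sqrt{\xi''}$ and $\Gamma=(\xi'')^{-1/2}$ if $\lambda_\star\ge3/2$, while $\Es>\int_0^1\sqrt{\xi''}$ otherwise.
\item[(F2)] \emph{Smoothness} \cite[Prop.~2.3]{HS1}. There is $L=L(\xi)$ such that, with high probability, $\norm{\nabla H(x)}\le L\sqrt N$ and $\norm{\nabla^2H(x)}\le L$ for all $\norm{x}\le2\sqrt N$. Also, $\norm{A}\le3$ with high probability.
\item[(F3)] \emph{Lipschitz algorithms} \cite{HS1,HS2}. Fix $K,\varepsilon>0$. For each $K$-Lipschitz map $\mathcal{A}$ from the coefficients $G$, with the Euclidean norm, to the ball of radius $\sqrt N$, the probability that $-H(\mathcal{A}(G))/N>\int_0^1\sqrt{\xi''}+\varepsilon$ is at most $e^{-cN}$ for large $N$, where $c=c(\xi,K,\varepsilon)>0$.
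\end{itemize}

\section{Change of Variables}\label{sec:change}

\subsection{The rotating frame}

Write $x(t)=e^{tA}y(t/\alpha)$. Then $f(x(t),t)=H(y(t/\alpha))$, and \eqref{eq:pode} becomes
\begin{equation}\label{eq:y}
\dot y=F(y)-(F(y),y)\,y,\qquad F(y)=-\nabla H(y)-\alpha Ay .
\end{equation}
As in \cite{DLA}, the motion of the landscape turns into a force proportional to the inertia. Here that force is not a gradient. The field $F$ is centered Gaussian, and for $q=(x,y)$,
\begin{equation}\label{eq:cov}
\mathbb{E}F(x)F(y)^\top=D(q)I+m(q)\frac{yx^\top}{N},\qquad D(q)=\xi'(q)+\alpha^2q,\quad m(q)=\xi''(q)-\alpha^2 .
\end{equation}
The polynomial $D$ has nonnegative coefficients and $D(0)=0$. The polynomial $m$ is positive and strictly increasing on $[0,1]$. For a gradient field one would have $D'=m$. The time variation breaks this identity:
\begin{equation}\label{eq:gap}
D'(q)=m(q)+2\alpha^2 .
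\end{equation}

\subsection{The mean-field limit}

\begin{proposition}\label{prop:limit}
There are deterministic continuous functions $C(t,s)$, $\mu(t)$ and $\En(t)$ such that, in probability and uniformly on bounded time intervals,
\[
(y(t),y(s))\to C(t,s),\qquad (F(y(t)),y(t))\to\mu(t),\qquad -H(y(t))/N\to\En(t).
\]
The kernel $C$ is positive semidefinite and $C(t,t)=1$. There is a continuous function $R(t,s)$, defined for $t\ge s$, with $R(s,s)=1$ and $0\le R\le C\le1$, such that
\begin{align}
\partial_tR(t,s)&=-\mu(t)R(t,s)+\int_s^tm(C(t,v))R(t,v)R(v,s)\,dv,\label{eq:R}\\
C(t,s)&=R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,u)R(s,v)D(C(u,v))\,dv\,du,\label{eq:C}\\
\mu(t)&=\int\big[D(z)+z\,m(z)\big]\nu_t(dz),\qquad \En(t)=\int\xi'(z)\,\nu_t(dz).\label{eq:mu}
\end{align}
Here $\nu_t$ is the measure on $[0,1]$ defined by $\int\phi\,d\nu_t=\int_0^t\phi(C(t,s))R(t,s)\,ds$.
\end{proposition}

The proof is in Appendix \ref{app:limit}. The function $R$ is called the response. The measure $\nu_t$ records how much response comes from past points at each overlap with the current point. By (F1), $\En(t)\le\Es$, and $\Es-\En(t)$ is the optimality gap per coordinate.

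\subsection{Settling}

\begin{definition}\label{def:settle}
The flow \textbf{settles} if the following limits exist as $t\to\infty$:
\begin{itemize}
\item[(S1)] for each fixed $s\ge0$, $C(t,s)\to C_\infty(s)$ and $R(t,s)\to R_\infty(s)$;
\item[(S2)] $\nu_t$ converges weakly to a finite measure $\nu$.
\end{itemize}
\end{definition}

The flow itself need not converge, and neither a rate nor uniformity in $s$ is required. If the flow settles, then \eqref{eq:mu} shows that $\mu(t)$ and $\En(t)$ have limits $\mu_\infty$ and $\En_\infty$. We write $\chi=\nu([0,1])$.

\section{Main Results}\label{sec:main}

Set $M(t,s)=m(C(t,s))R(t,s)$ and $\chi(t,s)=\int_s^tR(t,u)\,du$. Integrating \eqref{eq:R} gives
\begin{equation}\label{eq:chi}
\partial_t\chi(t,s)=1-\mu(t)\chi(t,s)+\int_s^tM(t,v)\chi(v,s)\,dv .
\end{equation}
For a settling flow, $\chi(t,s)\le\nu_t([0,1])$ is bounded uniformly in $t$ and $s$.

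\subsection{Jumping}

As $t\to\infty$, part of the response may stay at bounded times and the rest moves to infinity. The masses of the moving parts of $R$ and $M$ are
\[
\chi_1=\chi-\int_0^\infty R_\infty,\qquad \sigma_1=\int m\,d\nu-\int_0^\infty m(C_\infty)R_\infty .
\]
Both are nonnegative by Fatou's lemma.

\begin{lemma}\label{lem:transfer}
Suppose that the flow settles. If $\phi$ is bounded and measurable on $[0,\infty)$ and has a limit $\phi(\infty)$, then as $t\to\infty$,
\begin{align*}
\int_0^tR(t,v)\phi(v)\,dv&\to\int_0^\infty R_\infty\phi+\chi_1\phi(\infty),\\
\int_0^tM(t,v)\phi(v)\,dv&\to\int_0^\infty m(C_\infty)R_\infty\phi+\sigma_1\phi(\infty).
\end{align*}
\end{lemma}

\begin{proof}
For constant $\phi$ this is (S2), so we may assume $\phi(\infty)=0$. On $[0,T]$ use (S1) and dominated convergence. The remaining integral is at most a constant times $\sup_{v\ge T}|\phi(v)|$, which tends to zero with $T\to\infty$.
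\end{proof}

\begin{theorem}[Loss of memory]\label{thm:jump}
If the flow settles, then $C_\infty\equiv0$ and $R_\infty\equiv0$. Moreover, $\chi>0$ and
\begin{equation}\label{eq:total}
\mu_\infty-\int m\,d\nu=\frac1\chi .
\end{equation}
\end{theorem}

\begin{proof}
Choose unit vectors $X_t$ with $\langle X_t,X_s\rangle=C(t,s)$ that span a dense subspace of a Hilbert space. By (S1), $X_t$ converges weakly to a vector $X_\infty$. Put $\bar q=\norm{X_\infty}^2$. Then $C_\infty(s)=\langle X_\infty,X_s\rangle\to\bar q$ as $s\to\infty$. Put also
\[
\rho(s)=\int_s^\infty R_\infty,\qquad \kappa=\mu_\infty-\sigma_1 .
\]

\emph{Step 1: the limit of \eqref{eq:chi}.} For fixed $s$ we have $\chi(t,s)\to\chi_1+\rho(s)$. By Lemma \ref{lem:transfer}, the right side of \eqref{eq:chi} also converges. Its limit must be zero, so
\[
\kappa\big(\chi_1+\rho(s)\big)=1+\int_s^\infty m(C_\infty(v))R_\infty(v)\chi(v,s)\,dv .
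\]
Letting $s\to\infty$ gives $\kappa\chi_1=1$. In particular, $\kappa$ and $\chi_1$ are positive. Subtracting this identity yields
\begin{equation}\label{eq:rho}
\kappa\rho(s)=\int_s^\infty m(C_\infty(v))R_\infty(v)\chi(v,s)\,dv .
\end{equation}
Suppose, for a contradiction, that $\rho(0)>0$. Since $R\le C$, this forces $\bar q>0$.

\emph{Step 2: memory requires $\chi_1^2m(\bar q)\ge1$.} We first claim that $\rho(s)>0$ for all $s$. Otherwise let $T$ be the first zero of $\rho$. For $s<T$, equation \eqref{eq:rho} and $R\le1$ give $\kappa\rho(s)\le m(1)(T-s)\rho(s)$, which is false for $s$ close to $T$. We may therefore divide \eqref{eq:rho} by $\rho(s)$ to get
\[
\kappa\le\sup_{v\ge s}\,m(C_\infty(v))\,\chi(v,s).
\]
For $v\ge s\ge s_0$ we have $\chi(v,s)\le\chi(v,s_0)$, and the latter tends to $\chi_1+\rho(s_0)$ as $v\to\infty$. Letting $s\to\infty$ and then $s_0\to\infty$ gives $\kappa\le m(\bar q)\chi_1$. Since $\kappa=1/\chi_1$, this is the desired inequality.

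\emph{Step 3: equation \eqref{eq:C} requires $\chi_1^2D'(\bar q)\le1$.} Let $C_0=0$, and let $C_{n+1}$ be the right side of \eqref{eq:C} with $C$ replaced by $C_n$ and $R$ unchanged. Put $E_n=C-C_n$ and $J_n=D(C)-D(C_n)$, so that
\begin{equation}\label{eq:En}
E_{n+1}(t,s)=\int_0^t\!\!\int_0^sR(t,u)R(s,v)J_n(u,v)\,dv\,du .
\end{equation}
The coefficients of $D$ and the values of $R$ are nonnegative. By induction and the Schur product theorem, $0\le E_n\le C$ pointwise and $0\preceq E_n\preceq C$ as kernels. Since $J_n\le D'(1)E_n$, we also have $E_n(t,s)\le(D'(1)ts)^n/(n!)^2$.

The kernel inequality gives operators $0\preceq B_n\preceq I$ with $E_n(t,s)=\langle X_t,B_nX_s\rangle$. We have $\norm{B_nX_t}^2\le E_n(t,t)\to0$ for each $t$, so $B_n\to0$ strongly. Consequently,
\[
\varepsilon_n:=\lim_{s\to\infty}\lim_{t\to\infty}E_n(t,s)=\langle X_\infty,B_nX_\infty\rangle\longrightarrow0,\qquad \varepsilon_0=\bar q .
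\]
In \eqref{eq:En}, let $t\to\infty$ and then $s\to\infty$. At each stage apply Lemma \ref{lem:transfer} and discard the nonnegative term involving $R_\infty$. This gives
\[
\varepsilon_{n+1}\ge\chi_1^2\big[D(\bar q)-D(\bar q-\varepsilon_n)\big].
\]
Hence every $\varepsilon_n$ is positive. A positive sequence tending to zero has $\liminf\varepsilon_{n+1}/\varepsilon_n\le1$, so $\chi_1^2D'(\bar q)\le1$.

\emph{Step 4: conclusion.} Steps 2 and 3 contradict \eqref{eq:gap}. Thus $R_\infty=0$ almost everywhere. It follows that $\chi_1=\chi$ and $\sigma_1=\int m\,d\nu$, and $\kappa\chi_1=1$ becomes \eqref{eq:total}.

Letting $t\to\infty$ in \eqref{eq:R} with $s=0$, as in Step 1, gives $\kappa R_\infty(0)=0$. The limit of \eqref{eq:C} then reads
\[
C_\infty(s)=\chi\int_0^sR(s,v)D(C_\infty(v))\,dv .
\]
Since $D(z)\le D'(1)z$ on $[0,1]$, Gr\"onwall's inequality gives $C_\infty\equiv0$. Finally, $0\le R_\infty\le C_\infty$.
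\end{proof}

\subsection{Tracking}

We now show that loss of memory forces near-optimality. For a settling flow, define
\begin{equation}\label{eq:Theta}
\Theta(q)=\mu_\infty-\int\big(m(z)-m(q)\big)_+\,\nu(dz),\qquad 0\le q\le1 .
\end{equation}

\begin{lemma}\label{lem:hit}
If the flow settles, then
\[
\Theta(0)=\frac1\chi+m(0)\chi,\qquad\quad \Theta(q)\le\frac1r+m(q)r\quad\text{for all }q\in[0,1],\ r\in(0,\chi].
\]
\end{lemma}

\begin{proof}
The equality is \eqref{eq:total}. For the inequality, it suffices by continuity to take $r<\chi$. Fix $s$. We have $\chi(s,s)=0$, and $\chi(t,s)\to\chi$ by Theorem \ref{thm:jump}. So there is a first time $t>s$ at which $\chi(t,s)=r$. At that time $\partial_t\chi(t,s)\ge0$, and $\chi(v,s)\le r$ for all $v\in[s,t]$. Equation \eqref{eq:chi} gives
\[
\mu(t)\le\frac1r+\int_s^tM(t,v)\,dv\le\frac1r+m(q)r+\int\big(m(z)-m(q)\big)_+\nu_t(dz),
\]
where we used $m(z)\le m(q)+(m(z)-m(q))_+$. Now let $s\to\infty$ and use (S2).
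\end{proof}

\begin{theorem}[Near-optimality of settling flows]\label{thm:track}
Suppose that $(\xi'')^{-1/2}$ is concave on $[0,1]$.
\begin{enumerate}
\item[(a)] If $2(1-\alpha^2)\lambda_\star>3$ and the flow settles, then
\begin{equation}\label{eq:main}
\Es-\En_\infty\le\delta(\alpha)\Es,\qquad \delta(\alpha)=\alpha^2\Big(1+\frac1{2(1-\alpha^2)\lambda_\star-3}\Big).
\end{equation}
\item[(b)] Along any sequence $\alpha\to0$ for which the flow settles, $\En_\infty\to\Es$ and
\[
\nu([q,1])\to\xi''(q)^{-1/2}\qquad\text{for every }q\in(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $w=m^{-1/2}$ and $g=w\Theta$. The function $w$ is strictly decreasing.

\emph{Step 1: $g$ is largest at $0$.} Lemma \ref{lem:hit} gives
\[
g(0)=\frac{w(0)}\chi+\frac\chi{w(0)}\ge2,\qquad g(q)\le\frac{w(q)}r+\frac r{w(q)}\quad(0<r\le\chi).
\]
If $w(q)\le\chi$, the choice $r=w(q)$ gives $g(q)\le2$. Otherwise $\chi<w(q)\le w(0)$, and the choice $r=\chi$ gives $g(q)\le g(0)$, because $a+1/a$ increases for $a\ge1$. In both cases,
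\[
u(q):=g(0)-g(q)\ge0 .
\]

\emph{Step 2: two identities.} Let $\bar\nu(q)=\nu((q,1])$ and $\nu_1=\int z\,\nu(dz)$. By \eqref{eq:Theta}, $\Theta$ is Lipschitz, $\Theta'=m'\bar\nu$ almost everywhere, and
\[
\Theta(q)-m(q)\bar\nu(q)=\mu_\infty-\int_{(q,1]}m\,d\nu .
\]
Fubini's theorem and \eqref{eq:mu} give
\begin{align*}
\int_0^1(\Theta-m\bar\nu)\,dq&=\mu_\infty-\int z\,m(z)\,\nu(dz)=\int D\,d\nu=\En_\infty+\alpha^2\nu_1,\\
\int_0^1m\bar\nu\,dq&=\int\big(\xi'(z)-\alpha^2z\big)\nu(dz)=\En_\infty-\alpha^2\nu_1 .
\end{align*}
Adding and subtracting, we obtain
\begin{equation}\label{eq:two}
\En_\infty=\frac12\int_0^1\Theta\,dq=\frac{g(0)}2\int_0^1\sqrt m\,dq-\frac12\int_0^1u\sqrt m\,dq,
\qquad \int_0^1(\Theta-2m\bar\nu)\,dq=2\alpha^2\nu_1 .
\end{equation}
Since $\xi'(z)\ge z$, we also have $\nu_1\le\En_\infty\le\Es$.

\emph{Step 3: concavity makes $u$ small.} From $wm'=-2mw'$ we get $g'=w'(\Theta-2m\bar\nu)$. Let $\omega=-1/w'=2m^{3/2}/m'$, which is positive on $(0,1]$. Then
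\[
u'\omega=\Theta-2m\bar\nu,\qquad -\omega'=\sqrt m\,\Big(\frac{2mm''}{(m')^2}-3\Big).
\]
Integration by parts on $[a,1]$ gives
\[
\int_a^1(\Theta-2m\bar\nu)\,dq=u(1)\omega(1)-u(a)\omega(a)+\int_a^1u\sqrt m\,\Big(\frac{2mm''}{(m')^2}-3\Big)dq .
\]
The term $u(a)\omega(a)$ tends to zero with $a$, even when $m'(0)=0$. Indeed, $u(0)=0$, $|u'|$ is at most a constant times $m'$, and $m'$ is nondecreasing. Hence $u(a)=O(a\,m'(a))$.

Next, $u(1)\omega(1)\ge0$. Also, $m\ge(1-\alpha^2)\xi''$ implies $mm''/(m')^2\ge(1-\alpha^2)\lambda(q)$. Letting $a\to0$ and using \eqref{eq:two}, we arrive at
\begin{equation}\label{eq:key}
\int_0^1u\sqrt m\,\big[2(1-\alpha^2)\lambda(q)-3\big]\,dq\le2\alpha^2\Es .
\end{equation}

\emph{Step 4: proof of (a).} By (F1), $\int_0^1\sqrt m\ge(1-\alpha^2)\Es$. Insert this bound, $g(0)\ge2$ and \eqref{eq:key} into the first identity of \eqref{eq:two}. The result is
\[
\En_\infty\ge(1-\alpha^2)\Es-\frac{\alpha^2\Es}{2(1-\alpha^2)\lambda_\star-3},
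\]
which is \eqref{eq:main}.

\emph{Step 5: proof of (b).} The function $\Theta$ is positive and nondecreasing, with integral at most $2\Es$. Therefore $0\le u\le g(0)\le2\Es w(0)$, a bound that is uniform for small $\alpha$. Inequality \eqref{eq:key} now gives
\[
\int_0^1u\sqrt m\,\big(2\lambda(q)-3\big)\,dq=O(\alpha^2).
\]
The rational function $2\lambda-3$ is nonnegative. It does not vanish identically, since otherwise $(\xi'')^{-1/2}$ would be affine, which is impossible for a nonconstant polynomial $\xi''$. So it is positive almost everywhere, and $\int_0^1u\to0$.

By \eqref{eq:two}, $g(0)\ge2$ and $\En_\infty\le\Es$, it follows that $\En_\infty\to\Es$ and $g(0)\to2$. Hence $\Theta\to2\sqrt{\xi''}$ in $L^1$, and pointwise on $(0,1)$ by monotonicity. As a function of $b=\xi''(q)$, the quantity $\Theta$ is concave, with left derivative $\nu([q,1])$. Derivatives of concave functions converge wherever the limit is differentiable. The derivative of $2\sqrt b$ is $b^{-1/2}$, which completes the proof.
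\end{proof}

\subsection{Escaping}

Proposition \ref{prop:limit}, (F1) and Theorem \ref{thm:track} give the following statement about the original problem.

\begin{corollary}[Tracking the global value]\label{cor:escape}
Suppose that $2(1-\alpha^2)\lambda_\star>3$ and that the flow settles. For every $\varepsilon>0$ there is a time $T_0$, independent of $N$, with the following property. For each fixed $T>T_0$, with high probability the solution of \eqref{eq:pode} satisfies
\[
f(x(t),t)-\min_{x\in\mathcal{S}}f(x,t)\le\big(\delta(\alpha)\Es+\varepsilon\big)N\qquad\text{for all }t\in[T_0,T].
\]
\end{corollary}

The next theorem, proved in Appendix \ref{app:sharp}, does not assume settling.

\begin{theorem}[Sharpness]\label{thm:sharp}
For all $\alpha\in(0,1)$ and $t\ge0$:
\begin{enumerate}
\item[(a)] $\Es-\En(t)\ge\alpha^2/(8L)$, where $L$ is the constant in (F2);
\item[(b)] if $(\xi'')^{-1/2}$ is not concave, then $\En(t)\le\int_0^1\sqrt{\xi''}<\Es$.
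\end{enumerate}
\end{theorem}

\subsection{Discussions}

\textbf{The role of time variation}: The rotation helps at exactly one point of the proof, the strict inequality $D'>m$ in Step 4 of Theorem \ref{thm:jump}. For a static landscape, Steps 2 and 3 are compatible, and a memory of the past is not excluded. We do not prove that the static flow is suboptimal. In Theorem \ref{thm:track} the rotation contributes only an error term.

\vspace{2mm}
\noindent\textbf{Values and positions}: Corollary \ref{cor:escape} concerns the objective value. By Theorem \ref{thm:jump}, a settling flow does not follow one minimum trajectory, as it does in \cite{DLA}. It keeps moving among nearly optimal points. We give no bound on $T_0$ in terms of $\alpha$.

\vspace{2mm}
\noindent\textbf{Stationary solutions}: The physics literature studies solutions of \eqref{eq:R}--\eqref{eq:mu} that start at time $-\infty$ and depend only on $t-s$ \cite{CKLP,BBK}. When $2(1-\alpha^2)\lambda_\star>3$, the bound \eqref{eq:main} holds for every such solution with $0\le C\le1$ and integrable $R\ge0$. Indeed, $\nu_t$ is then constant and $\chi(t,s)\to\chi$, so \eqref{eq:total} and Lemma \ref{lem:hit} follow from \eqref{eq:chi}. The rest of the proof uses only \eqref{eq:mu} and $\En_\infty\le\Es$, and \eqref{eq:main} is trivial if the latter fails.

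\section{Examples}\label{sec:examples}

\begin{example}
Let $\xi(q)=q^2/2+bq^4/12$ with $b>0$. Then
\[
\lambda(q)=\frac{1+bq^2}{2bq^2},\qquad \lambda_\star=\frac{1+b}{2b}.
\]
For $b<1/2$ and small $\alpha$, the gap of a settling flow is of exact order $\alpha^2$. For $b=1/2$ it still tends to zero with $\alpha$. For $b>1/2$ it is bounded below by a positive constant, whether or not the flow settles.

Example \ref{ex:24} is the case $b=1/4$. There $\lambda_\star=5/2$ and $\Es=\int_0^1\sqrt{1+q^2/4}\,dq\approx1.0402$. Formula \eqref{eq:main} gives $\delta(0.1)<0.016$ and $\delta(0.05)<0.004$.
\end{example}

\begin{example}
Let $\xi(q)=q^2/2+bq^3$ with $b>0$. Then $\lambda_\star=0$. Theorem \ref{thm:jump} applies, so a settling flow leaves every point that it visits. By Theorem \ref{thm:sharp}, it nevertheless stays a fixed distance from the optimal value. Thus leaving every local minimum implies near-optimality only when the landscape has the right structure.
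\end{example}

\section{Conclusion}\label{sec:conclusion}

We studied the online projected gradient flow on a uniformly rotating spherical spin glass in the limit of large dimension. If the statistics of the flow converge, the rotation erases all memory of its past. If, in addition, $(\xi'')^{-1/2}$ is concave, the limiting value approaches the global optimum as the inertia tends to zero. Concavity is necessary, and under its strict form the gap is of exact order $\alpha^2$. The main open problem is to prove settling, that is, to exclude persistent oscillation or divergence of the statistics in Definition \ref{def:settle}. It would also be useful to bound the settling time and to treat objectives whose coefficients drift.

\appendices

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

We condition on the initial point. Fix $h>0$ and consider the Euler scheme
\[
y_{k+1}=y_k+h\big[F(y_k)-(F(y_k),y_k)y_k\big],\qquad y_0=y(0).
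\]
Define deterministic arrays recursively. Set $R_{kj}=0$ for $k\le j$ and $R_{j+1,j}=1$ for $j\ge-1$. Write $D_{ij}=D(C_{ij})$ and $m_{ij}=m(C_{ij})$, and let
\begin{align}
R_{k+1,j}&=(1-h\mu_k)R_{kj}+h^2\sum_{j<l<k}m_{kl}R_{kl}R_{lj}\qquad(k>j),\label{eq:dR}\\
C_{kl}&=R_{k,-1}R_{l,-1}+h^2\sum_{0\le i<k}\ \sum_{0\le j<l}R_{ki}R_{lj}D_{ij},\label{eq:dC}\\
\mu_k&=h\sum_{0\le j<k}(D_{kj}+m_{kj}C_{kj})R_{kj}.\label{eq:dmu}
\end{align}
In the sums below, indices are nonnegative. Put
\[
\eta_k=F(y_k)-h\sum_{j<k}m_{kj}R_{kj}y_j .
\]
We write $a\approx b$ if $\norm{a-b}/\sqrt N\to0$ in probability.

\emph{Step 1: the limit of the scheme.} We prove by induction on $k$ that:
\begin{enumerate}
\item[(i)] $(\eta_i,\eta_j)\to D_{ij}$ and $(\eta_i,y_0)\to0$ for $i,j<k$;
\item[(ii)] $y_l\approx R_{l,-1}y_0+h\sum_{j<l}R_{lj}\eta_j$ for $l\le k$;
\item[(iii)] the matrix $(C_{ij})_{i,j\le k}$ is positive definite.
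\end{enumerate}
The case $k=0$ is trivial. Assume the claims for $k$. They imply $(y_i,y_j)\to C_{ij}$ for $i,j\le k$. By the Schur product theorem, $(D_{ij})_{i,j\le k}\succeq(C_{ij})_{i,j\le k}\succ0$. Let $\mathsf{D}=(D_{ij})_{i,j<k}$ and $\theta_j=\sum_{i<k}(\mathsf{D}^{-1})_{ji}\eta_i$. By (i) and (ii), $(\theta_j,y_l)\to hR_{lj}$ for $l\le k$.

Condition on $F(y_0),\dots,F(y_{k-1})$. Each query point is determined by the earlier observations, so the usual Gaussian conditioning formulas apply with the points treated as fixed. Let $\Sigma$ be the covariance matrix of the observations. By \eqref{eq:cov}, for $l\le k$,
\begin{equation}\label{eq:rep}
\sum_{j<k}\mathrm{Cov}\big(F(y_l),F(y_j)\big)\theta_j\approx\sum_{j<k}D_{lj}\theta_j+h\sum_{j<l}m_{lj}R_{lj}y_j .
\end{equation}
For $l<k$ the right side equals $F(y_l)$.

The matrix $\Sigma^{-1}$ has bounded norm with high probability. To see this, note that the quadratic part of $H$ has gradient $Wy$, where $W$ is a GOE matrix. We can write $W=\alpha W_1+\sqrt{1-\alpha^2}\,W_2$ with independent copies $W_1,W_2$. The matrix $W_1+A$ has independent $\mathcal{N}(0,2/N)$ entries. Hence $\Sigma\succeq2\alpha^2\big((y_i,y_j)\big)_{i,j<k}\otimes I$, and (iii) applies.

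It follows that $(\theta_j)_{j<k}\approx\Sigma^{-1}(F(y_j))_{j<k}$. Thus the conditional mean of $F(y_k)$ is asymptotically \eqref{eq:rep} with $l=k$.

By \eqref{eq:cov}, the components of the vectors $F(y_j)$, $j\le k$, along different orthonormal directions perpendicular to $y_0,\dots,y_k$ are independent of one another and of the components in the span. Along each such direction their covariance is $D((y_i,y_j))$. So the conditional covariance of $F(y_k)$ is a scalar on this orthogonal complement, and the scalar tends to
\[
s_k^2=D_{kk}-\sum_{i,j<k}D_{ki}(\mathsf{D}^{-1})_{ij}D_{jk}.
\]
On the span, which has dimension $k+1$, the conditional covariance is bounded. Therefore
\[
\eta_k\approx\sum_{j<k}D_{kj}\theta_j+\zeta_k,
\]
where $(\zeta_k,\zeta_k)\to s_k^2$ and $\zeta_k$ is asymptotically orthogonal to all earlier vectors. This proves (i) for $k+1$.

It also gives $(F(y_k),y_k)\to\mu_k$. Substitution into the scheme and \eqref{eq:dR} then give (ii). Claim (iii) follows because the limiting Gram matrix of $y_0,\eta_0,\dots,\eta_k$ is positive definite and the relation in (ii) is triangular and invertible.

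Finally, $\mathrm{Cov}(H(x),F(y))=-\xi'((x,y))x^\top$, and the conditional variance of $H(y_k)$ is $O(N)$. The same conditioning therefore yields
\begin{equation}\label{eq:dE}
-H(y_k)/N\to h\sum_{j<k}\xi'(C_{kj})R_{kj}.
\end{equation}

\emph{Step 2: the limit $h\to0$.} Fix $T$. On the event (F2), the vector field in \eqref{eq:y} is Lipschitz on the ball of radius $2\sqrt N$, with a constant independent of $N$. Hence $\norm{y_k-y(kh)}=O(h)\sqrt N$ for $kh\le T$. The deterministic quantities $C_{kl}$, $\mu_k$ and the right side of \eqref{eq:dE} are thus within $O(h)$ of the corresponding observables of the flow, with high probability. Those observables do not depend on $h$ and are uniformly Lipschitz in time. So the deterministic quantities converge uniformly as $h\to0$ to Lipschitz functions $C$, $\mu$ and $\En$, and the observables converge to these functions as $N\to\infty$. In particular, $C$ is positive semidefinite and $C(t,t)=1$.

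For small $h$ we have $1-h\mu_k>0$. Induction in \eqref{eq:dR} and \eqref{eq:dC} then shows that all $R_{kj}$ and $C_{kl}$ are nonnegative. Taking the inner product of the scheme with $y_l$ gives
\[
C_{k+1,l}=(1-h\mu_k)C_{kl}+h^2\sum_{j<k}m_{kj}R_{kj}C_{jl}+h^2\sum_{j<l}D_{kj}R_{lj}.
\]
Comparison with \eqref{eq:dR} yields $R_{kj}\,C_{j+1,j+1}\le C_{k,j+1}$ for $k>j$. Thus the array $R_{kj}$ is uniformly bounded.

Equation \eqref{eq:dR} is the Euler scheme for the Volterra equation \eqref{eq:R}, with uniformly convergent coefficients. By the uniform bound and Gr\"onwall's inequality, it converges uniformly to the continuous solution $R$ of \eqref{eq:R}, and $0\le R\le C$. Passing to the limit in \eqref{eq:dC}, \eqref{eq:dmu} and \eqref{eq:dE} gives \eqref{eq:C} and \eqref{eq:mu}.\hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

(a) In the scheme of Appendix \ref{app:limit}, condition on $F(y_0),\dots,F(y_k)$. Let $\Pi$ be the projection onto the orthogonal complement of $y_0,\dots,y_k$. Then
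\[
\Pi\nabla H(y_k)=-\Pi F(y_k)-\alpha\Pi Ay_k,
\]
and the first term on the right is known. Let $\mathsf{C}$ and $\mathsf{D}$ now be the matrices $(C_{ij})$ and $(D_{ij})$ for $i,j\le k$, and let $\mathsf{c}$ be the last column of $\mathsf{C}$. As in Appendix \ref{app:limit}, the conditional covariance of $\alpha\Pi Ay_k$ is a multiple of $\Pi$. The multiple tends to
\[
\alpha^2C_{kk}-\alpha^4\,\mathsf{c}^\top\mathsf{D}^{-1}\mathsf{c}\ \ge\ \frac{\alpha^2}{1+\alpha^2}\,C_{kk},
\]
because $\mathsf{D}\succeq(1+\alpha^2)\mathsf{C}$ and $\mathsf{c}^\top\mathsf{C}^{-1}\mathsf{c}=C_{kk}$.

Whatever the conditional mean may be, $\norm{\Pi\nabla H(y_k)}^2/N$ is therefore asymptotically at least this number. Since $\norm{\mathcal{P}(y_k)\nabla H(y_k)}\ge\norm{\Pi\nabla H(y_k)}$, letting $h\to0$ gives
\[
\norm{\mathcal{P}(y(t))\nabla H(y(t))}^2\ge\big(\alpha^2/2-o(1)\big)N\]
with high probability. By (F2), the second derivative of $H$ along a unit-speed great circle is at most $2L$. One descent step along such a circle lowers $H$ by at least $\norm{\mathcal{P}\nabla H}^2/(4L)$. Together with (F1), this proves (a).

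(b) We argue as in \cite{Sellke}. Fix $t$, the initial point, and a matrix $A$ with $\norm{A}\le3$. On $\mathcal{S}$, the gradients associated with two coefficient vectors $G$ and $G'$ differ by at most a constant times $\norm{G-G'}$. By Gr\"onwall's inequality, the map $G\mapsto y(t)$ is Lipschitz on the set where (F2) holds, with a constant independent of $N$ and $A$. Extend it to all $G$ by Kirszbraun's theorem and project onto the ball of radius $\sqrt N$. Then (F3) gives $\En(t)\le\int_0^1\sqrt{\xi''}$. By (F1), this is strictly smaller than $\Es$ when concavity fails.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{DLA} Y.~Ding, J.~Lavaei, and M.~Arcak, ``Time-variation in online nonconvex optimization enables escaping from spurious local minima,'' arXiv:1912.00561.

\bibitem{AB} A.~Auffinger and G.~Ben Arous, ``Complexity of random smooth functions on the high-dimensional sphere,'' \emph{Ann. Probab.}, vol.~41, 2013.

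\bibitem{CB} L.~Chizat and F.~Bach, ``On the global convergence of gradient descent for over-parameterized models using optimal transport,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{Fattahi} S.~Fattahi, C.~Josz, Y.~Ding, R.~Mohammadi, J.~Lavaei, and S.~Sojoudi, ``On the absence of spurious local trajectories in time-varying nonconvex optimization,'' arXiv:1905.09937.

\bibitem{Subag} E.~Subag, ``Following the ground states of full-RSB spherical spin glasses,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.

\bibitem{AMS} A.~El Alaoui, A.~Montanari, and M.~Sellke, ``Optimization of mean-field spin glasses,'' \emph{Ann. Probab.}, vol.~49, 2021.

\bibitem{HS1} B.~Huang and M.~Sellke, ``Tight Lipschitz hardness for optimizing mean field spin glasses,'' arXiv:2110.07847.

\bibitem{HS2} B.~Huang and M.~Sellke, ``Algorithmic threshold for multi-species spherical spin glasses,'' arXiv:2303.12172.

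\bibitem{Sellke} M.~Sellke, ``The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses,'' arXiv:2305.07956.

\bibitem{CK93} L.~F.~Cugliandolo and J.~Kurchan, ``Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model,'' \emph{Phys. Rev. Lett.}, vol.~71, 1993.

\bibitem{CK94} L.~F.~Cugliandolo and J.~Kurchan, ``On the out-of-equilibrium relaxation of the Sherrington--Kirkpatrick model,'' \emph{J. Phys. A}, vol.~27, 1994.

\bibitem{FMPP} S.~Franz, M.~M\'ezard, G.~Parisi, and L.~Peliti, ``Measuring equilibrium properties in aging systems,'' \emph{Phys. Rev. Lett.}, vol.~81, 1998.

\bibitem{FFR} G.~Folena, S.~Franz, and F.~Ricci-Tersenghi, ``Rethinking mean-field glassy dynamics and its relation with the energy landscape: The surprising case of the spherical mixed $p$-spin model,'' \emph{Phys. Rev. X}, vol.~10, 2020.

\bibitem{FZ} G.~Folena and F.~Zamponi, ``On weak ergodicity breaking in mean-field spin glasses,'' arXiv:2303.00026.

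\bibitem{CS} A.~Crisanti and H.~Sompolinsky, ``Dynamics of spin systems with randomly asymmetric bonds: Langevin dynamics and a spherical model,'' \emph{Phys. Rev. A}, vol.~36, 1987.

\bibitem{CKLP} L.~F.~Cugliandolo, J.~Kurchan, P.~Le Doussal, and L.~Peliti, ``Glassy behaviour in disordered systems with nonrelaxational dynamics,'' \emph{Phys. Rev. Lett.}, vol.~78, 1997.

\bibitem{BBK} L.~Berthier, J.-L.~Barrat, and J.~Kurchan, ``Dynamic ultrametricity in spin glasses,'' \emph{Phys. Rev. E}, vol.~63, 016105, 2000.

\bibitem{BDG} G.~Ben Arous, A.~Dembo, and A.~Guionnet, ``Cugliandolo--Kurchan equations for dynamics of spin-glasses,'' \emph{Probab. Theory Related Fields}, vol.~136, 2006.

\bibitem{Bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.

\bibitem{ChenSen} W.-K.~Chen and A.~Sen, ``Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models,'' \emph{Comm. Math. Phys.}, vol.~350, 2017.

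\bibitem{JT} A.~Jagannath and I.~Tobasco, ``Low temperature asymptotics of spherical mean field spin glasses,'' \emph{Comm. Math. Phys.}, vol.~352, 2017.

\end{thebibliography}

\end{document}
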